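# Optimal Action Transfer in MDPs via Ranked Hulls

Claude

*Autonomous unpublished manuscript*

## Abstract

*Action transfer* speeds up reinforcement learning by restricting a new task to the actions that were optimal in an earlier one. Sherstov and Stone (2005) proved that the restriction costs at most $\sqrt2\,\gamma\Delta/(1-\gamma)$ in value, where $\Delta$ is the dissimilarity of the tasks. We determine how far this guarantee improves when each state of the earlier task may contribute $k$ actions instead of one. Our method, *ranked hull transfer*, replaces $\sqrt2$ by a geometric constant $\Lambda(m,k)\le\min\{\sqrt2,\,8k^{-2/m}\}$, where $m$ is the number of action outcomes. One transferred set achieves this for all new tasks, with no assumption on the dynamics. The constant is exactly optimal for every $m$ and $k$, and we evaluate it up to absolute factors. If an upper bound on $\Delta$ is known in advance, more is possible: for fixed $m\ge3$, the loss decays as $k^{-2/(m-1)}$ and grows sublinearly for large dissimilarity. We prove matching lower bounds in this setting as well.

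## Introduction

A learner facing several related tasks need not search a large action set afresh each time. It can solve one *auxiliary* task, record the actions that its solution uses, and offer only those to a later *primary* task. Sherstov and Stone (2005) introduced this technique and bounded the resulting loss of value in terms of the dissimilarity of the two tasks.

They also found that a misleading auxiliary task can be offset by transferring extra actions, which they obtained by *randomized task perturbation* (RTP). Their analysis shows that extra actions do not weaken the guarantee. It does not say how much a given number of them can strengthen it, or which ones to choose.

This paper answers both questions. The main observation is that an action can be dropped if a mixture of *better-ranked* actions imitates its effects, where rank is measured in the auxiliary task. Dropping it then costs nothing in that task, and the cost in any other task is proportional to the dissimilarity times the imitation error.

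We contribute: (i) an algorithm built on this observation, whose suboptimality bound contains that of Sherstov and Stone as the case $k=1$ and is exactly optimal for every $k$; (ii) an estimate of the optimal constant that is uniform in the number of outcomes; and (iii) matching upper and lower bounds for a learner that knows how dissimilar the primary task can be. Proofs follow the references.

## Preliminaries

We consider finite Markov decision processes (MDPs) with discount factor $0<\gamma<1$ and write $H=1/(1-\gamma)$. Rewards are scaled to $[0,1]$, so the optimal value function $V^*$ takes values in $[0,H]$. For a nonempty subset $B$ of the action set $\mathcal A$, let $V^*_B$ be the optimal value function when only actions in $B$ are allowed, and put
$$\operatorname{loss}(B)=\max_s\{V^*(s)-V_B^*(s)\}.$$
Loss always refers to the primary task. Norms and distances are Euclidean unless marked otherwise, and $\mathbf 1$ is the all-ones vector. Ties between actions are broken by a fixed order on $\mathcal A$.

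## Related Tasks and Their Dissimilarity

We use the formalism of Sherstov and Stone (2005), adding only a way to count transferred actions.

**Domains and Tasks** A *domain* $\langle\mathcal A,\mathcal C,\mathcal O,\mathbf t,r\rangle$ has finite sets of actions, state classes and outcomes. In class $c$, action $a$ earns $r(c,a)$ and draws an outcome from the distribution $\mathbf t(c,a)$. A *task* $\langle\mathcal S,\kappa,\eta\rangle$ gives each state $s$ a class $\kappa(s)$ and a successor $\eta(s,o)$ for each outcome $o$. Throughout, $m=|\mathcal O|\ge2$, $d=m-1$, and $P\subset\mathbb R^m$ is the simplex of outcome distributions.

**Outcome Value Vectors** The *outcome value vector* (OVV) of $s$ is $\mathbf v_s=(V^*(\eta(s,o)))_{o\in\mathcal O}$. Define the value and the *gap* of an action at a vector $\mathbf v$ by
$$q_c(a,\mathbf v)=r(c,a)+\gamma\,\mathbf t(c,a)\cdot\mathbf v,\qquad g_c(a,\mathbf v)=\max_{a'}q_c(a',\mathbf v)-q_c(a,\mathbf v).$$
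Thus $q_{\kappa(s)}(a,\mathbf v_s)=Q^*(s,a)$. Let $U_c$ and $\tilde U_c$ be the sets of OVVs of class-$c$ states in the primary and auxiliary tasks. The tasks' *dissimilarity* is
$$\Delta=\max_c\max_{\mathbf v\in U_c}\min_{\mathbf u\in\tilde U_c}\|\mathbf v-\mathbf u\|,$$
where an empty minimum is infinite.

**Types** A class is *inert* if all actions have the same reward and outcome distribution in it, as at an absorbing goal. Otherwise it is *active*. Action choices in inert classes are irrelevant, and we ignore them. Adding a multiple of $\mathbf 1$ to an OVV changes no gap, which suggests the following grouping.

**Definition 1** *Two auxiliary states of the same active class have the same* type *if their OVVs differ by a multiple of $\mathbf 1$. The number of types is denoted $n$ and is assumed positive.*

In particular, $n$ is at most the number of auxiliary states. *Regular* action transfer uses the set $\tilde{\mathcal A}^*$ consisting of the optimal action of each type. Theorem 1 of Sherstov and Stone states that
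$$\operatorname{loss}(\tilde{\mathcal A}^*)\le\sqrt2\cdot\frac{\gamma\Delta}{1-\gamma}.\tag{1}$$

## Ranked Hull Transfer: An Exact Suboptimality Bound

Figure 1 describes our method. It goes through the actions from best to worst and keeps those whose effects cannot be imitated by the ones already kept.

> **foreach** type, represented by an auxiliary state $s$ of class $c$
> 1. Sort $\mathcal A$ by decreasing auxiliary value $Q^*(s,a)$.
> 2. Let $B_s$ contain the first action.
> 3. For each later action $a$ in order, add $a$ to $B_s$ if $\mathbf t(c,a)$ is farther than $\varepsilon$ from $\operatorname{conv}\{\mathbf t(c,b):b\in B_s\}$.
>
> **return** the union of the sets $B_s$

Figure 1: Ranked hull transfer with threshold $\varepsilon$.

The number of actions kept is governed by a property of the simplex alone.

**Definition 2** *For $k\ge1$, the* hull constant *is*
$$\Lambda(m,k)=\max_{\mathbf p_0,\dots,\mathbf p_k\in P}\ \min_{1\le j\le k}\operatorname{dist}\big(\mathbf p_j,\operatorname{conv}\{\mathbf p_0,\dots,\mathbf p_{j-1}\}\big).$$

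**Theorem 1** *Let $m\ge2$, $k,n\ge1$ and $0<\gamma<1$.*

*(a) For every domain with $m$ outcomes and every auxiliary task with $n$ types, ranked hull transfer with $\varepsilon=\Lambda(m,k)$ returns a set $B\supseteq\tilde{\mathcal A}^*$ of at most $kn$ actions such that, in every primary task,*
$$\operatorname{loss}(B)\le\Lambda(m,k)\cdot\frac{\gamma\Delta}{1-\gamma}.$$

*(b) For every $0\le K<\Lambda(m,k)$, there are such a domain and auxiliary task for which every nonempty set of at most $kn$ actions has loss greater than $K\gamma\Delta/(1-\gamma)$ in some primary task.*

**Theorem 2** *We have $\Lambda(m,1)=\sqrt2$, $\Lambda(2,k)=\sqrt2/k$, and always $\Lambda(m,k)\le\min\{\sqrt2,\,8k^{-2/m}\}$. For $k\ge2$ and $\ell=\ln k$, up to absolute constant factors,*
$$\Lambda(m,k)\asymp\begin{cases}\min\Big\{1,\sqrt{\ln(em/\ell)/\ell}\Big\}&\text{if }\ell\le m,\\[1mm] m^{-1/2}\,k^{-2/m}&\text{if }\ell\ge m.\end{cases}$$

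At $k=1$ the algorithm is regular transfer and part (a) is (1). Part (b) then shows that the constant in (1) cannot be lowered without transferring more actions. Theorem 2 also explains why few outcomes favor transfer. For fixed $m$ the constant falls polynomially in $k$, whereas a budget polynomial in $m$ gains only a constant factor in the worst case.

**An Example** The grid world of Sherstov and Stone has 164 actions, whose outcome distributions in empty cells lie on four segments, one per direction. Each segment has length $0.4\sqrt{166}/8<0.65$. With $\varepsilon=0.17$, the algorithm keeps at most four actions per segment. Sixteen actions per type therefore lower the constant in (1) from $1.41$ to $0.17$.

**Notes on Ranked Hull Transfer** The proof gives $\operatorname{loss}(B)\le\varepsilon\gamma H\Delta$ for every threshold $\varepsilon$, so $\Lambda$ need not be computed. One may also process only some auxiliary states and measure $\Delta$ against those. Each distance test is a convex quadratic program.

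The algorithm uses nothing about the primary task. Unlike RTP, it does use the outcome distributions, but estimates suffice. If Q-values are known to within $\epsilon_1$ and distributions to within $\epsilon_2$, the loss is at most $H(2\epsilon_1+(\varepsilon+2\epsilon_2)\gamma\Delta)$.

## Transfer within a Known Radius

Theorem 1 protects against all scales of dissimilarity at once. A learner who knows that $\Delta\le\delta$, and wants only the best guarantee over that range, can spend its whole budget on one scale.

**Adaptive Perturbation** Let $\sigma_c^2(a,\mathbf v)$ be the variance of $\gamma v_o$ when $o$ is drawn from $\mathbf t(c,a)$.

**Definition 3** *Action $a$ is* $\tau$-adequate *at $(c,\mathbf v)$ if $g_c(a,\mathbf v)\le\tau\,(1+\sigma_c^2(a,\mathbf v)/H)$.*

Larger gaps are tolerated at steps of high variance because no policy can take many such steps. Figure 2 follows RTP in collecting optimal actions for distorted values, but it chooses each distortion to expose a weakness of the current set.

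> 1. $B\leftarrow\tilde{\mathcal A}^*$
> 2. **while** there are an active class $c$ and a vector $\mathbf v\in[0,H]^m$ within $\delta$ of $\tilde U_c$ at which no action of $B$ is $\tau$-adequate, add $\arg\max_a q_c(a,\mathbf v)$ to $B$
> 3. **return** $B$

Figure 2: Adaptive perturbation with radius $\delta$ and tolerance $\tau$.

Its performance is described by the function
$$\Phi(\delta)=\begin{cases}\delta&\text{if }\delta\le1,\\ \delta^{1-1/d}&\text{if }1\le\delta\le\sqrt H,\\ H^{(d-1)/(2d)}&\text{if }\delta\ge\sqrt H.\end{cases}$$

**Theorem 3** *For each $d=m-1\ge2$ there are constants $c_d,C_d>0$ such that the following hold for all $k,n\ge1$ and $\delta>0$.*

*(a) For every domain with $m$ outcomes and every auxiliary task with $n$ types, regular transfer or adaptive perturbation yields a set $B$ of at most $kn$ actions such that, in every primary task with $\Delta\le\delta$,*
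$$\operatorname{loss}(B)\le C_d\,H\min\{1,\ \Phi(\delta)k^{-2/d}\}.$$

*(b) If $\gamma\ge1/2$, there are such a domain and auxiliary task for which every nonempty set of at most $kn$ actions has loss at least $c_d\,H\min\{1,\Phi(\delta)k^{-2/d}\}$ in some primary task with $\Delta\le\delta$.*

Fixing the radius thus changes the optimal exponent of $k$ from $2/m$ to $2/(m-1)$. Moreover, the optimal loss stops growing at $\delta=\sqrt H$, although dissimilarities range up to order $H$.

**Regular Transfer from Many Tasks** The same analysis applies to a learner who never sees the model and simply pools optimal actions.

**Corollary 1** *Let $d\ge2$, and consider any sequence of tasks, each with dissimilarity at most $\delta$ from the auxiliary task. Give each task the union of $\tilde{\mathcal A}^*$ and the optimal action sets of its predecessors. For every $k\ge1$, at most $kn$ of the tasks have loss above $C_dH\Phi(\delta)k^{-2/d}$.*

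## Related Work

The closest result is the bound (1) of Sherstov and Stone (2005), to whom the formalism and the idea of perturbing values are due. Zhou, Kozdoba, and Mannor (2025) and Zhou and Mannor (2025) pool the optimal actions of sampled environments and bound the expected regret under Gaussian or sub-Gaussian models. Theorems 1 and 3 need one solved task and hold for each primary task individually.

Work on action quantization bounds the loss by a covering radius, measured between actions (Saldi, Linder, & Yüksel 2013) or between transition distributions (Sun *et al.* 2026). Covering a $d$-dimensional set with $k$ points gives the rate $k^{-1/d}$. Convexity is known to double this exponent (Dudley 1974; Bronshtein & Ivanov 1975), and Gaubert, McEneaney, and Qu (2011) establish the rate $k^{-2/d}$ for max-plus approximation of value functions. Applied directly to the points $(\mathbf t(c,a),r(c,a))$, the classical theorem gives a loss of order $H^2k^{-2/d}$, which does not shrink with $\Delta$. Theorem 3 replaces $H^2$ by $H\Phi(\delta)\le H^{3/2-1/(2d)}$. Theorems 1 and 2 show that the exponent $2/d$ is unattainable in a bound of the form (1).

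Several of our tools are borrowed. Selecting points by distance from the current hull is familiar from approximate convex hulls (Blum, Har-Peled, & Raichel 2016), and adding a maximizer where an approximation fails is the principle of linear support (Cheng 1988). The first range of Theorem 2 matches the entropy numbers of Schütt (1984), and its proof uses Maurey's sampling argument (Pisier 1981) and a standard packing of subsets. Passing to an enlarged convex body goes back to Dudley and to Bronshtein and Ivanov. Lemma 1 uses the total variance technique (Lattimore & Hutter 2012; Azar, Munos, & Kappen 2013), and Lemma 3 uses the parametrization of Minty (1962).

## Conclusion

We have identified the best possible constant in the suboptimality bound for action transfer at every budget of $k$ actions per type, and given a simple algorithm that attains it. We have also found the optimal loss when the dissimilarity is bounded in advance. That second result leaves open the dependence of its constants on $m$ and the case of two outcomes. All our guarantees concern the best attainable value in the worst case. We have not measured the algorithms' effect on learning speed.

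## Proof of Theorem 1

Run any policy $\pi$ from $s_0$. Let $r_i,g_i,\sigma_i^2$ be the reward, gap and variance of the action taken at step $i$, and let $V_i=V^*(s_i)$. Write $\mathbb E_i$ for expectation given the history through that action. Then $V_i=r_i+g_i+\gamma\mathbb E_iV_{i+1}$, and telescoping gives
$$V_0=\mathbb E\sum_i\gamma^i(r_i+g_i),\qquad V_0-V^\pi(s_0)=\mathbb E\sum_i\gamma^ig_i.\tag{2}$$

**Lemma 1** *Let $\tau,\lambda\ge0$. Suppose that each primary state $s$ has an action $b\in B$ with $g_{\kappa(s)}(b,\mathbf v_s)\le\tau+\lambda\sigma^2_{\kappa(s)}(b,\mathbf v_s)$. Then $\operatorname{loss}(B)\le\tau H+\lambda H^2$.*

**Proof:** Let $\pi$ use these actions. Since $0\le V_i\le H$ and $r_i+g_i\ge0$,
$$\sigma_i^2=\gamma^2\mathbb E_iV_{i+1}^2-(V_i-r_i-g_i)^2\le\gamma\mathbb E_iV_{i+1}^2-V_i^2+2H(r_i+g_i).$$
Hence $\mathbb E\sum_i\gamma^i\sigma_i^2\le-V_0^2+2HV_0\le H^2$. Now apply (2). □

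**Upper Bound** If $k+1$ actions were kept for one type, each after the first would be farther than $\Lambda(m,k)$ from the hull of its predecessors. This contradicts Definition 2, so $|B|\le kn$.

Take a primary state of active class $c$, with OVV $\mathbf v$ and optimal action $a$. Choose $\mathbf u\in\tilde U_c$ with $\|\mathbf v-\mathbf u\|\le\Delta$. In the pass for the type of $\mathbf u$, either $a$ was kept or it was close to the current hull. In both cases there is a distribution $\mu$ on kept actions ranked no lower than $a$ such that $\bar{\mathbf t}=\sum_b\mu_b\mathbf t(c,b)$ is within $\varepsilon$ of $\mathbf t(c,a)$. Then
$$q_c(a,\mathbf v)-\sum_b\mu_bq_c(b,\mathbf v)=\Big[q_c(a,\mathbf u)-\sum_b\mu_bq_c(b,\mathbf u)\Big]+\gamma(\mathbf t(c,a)-\bar{\mathbf t})\cdot(\mathbf v-\mathbf u).$$
The bracket is nonpositive, so some $b\in B$ has gap at most $\gamma\varepsilon\Delta$. Gaps in inert classes are zero, and Lemma 1 with $\lambda=0$ proves (a). With estimated inputs, the bracket is at most $2\epsilon_1$ and $\|\mathbf t(c,a)-\bar{\mathbf t}\|\le\varepsilon+2\epsilon_2$, which gives the bound in the notes.

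**Tree Tasks** Both lower bounds use the following construction. Fix an active class $c$ and $\mathbf w\in\mathbb R^m$ with $\min_ow_o\le0\le\max_ow_o$. Call $r(c,a)+\mathbf t(c,a)\cdot\mathbf w$ the *score* of $a$, and let $f$ be the highest score.

A *tree task* for $(c,\mathbf w)$ is a finite tree with labels in $[0,H]$, whose root is an inner node labeled $H/2$. An inner node labeled $Y$ has class $c$, and outcome $o$ leads to a child labeled
$$(Y-f+w_o)/\gamma.\tag{3}$$
A leaf labeled $Y$ is absorbing. It belongs to an inert class with reward $Y/H$, which we add to the domain.

**Lemma 2** *At every inner node of a tree task, the gap of an action is $f$ minus its score. Given finitely many tree tasks that use $n$ active classes in all, there is an auxiliary task with $n$ types from which each has dissimilarity at most its own $\|\mathbf w\|/\gamma$.*

**Proof:** By induction from the leaves, $V^*$ equals the label, and the Q-value of an action at an inner node is $Y-f$ plus its score. This proves the first claim.

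Put a copy of every leaf in the auxiliary task. For every inner node, add a state of the same class whose outcomes all lead to an absorbing inert state of value $y=(Y-f)/\gamma$, adding that inert class to the domain if needed. This value lies between two children's labels, hence in $[0,H]$. The new state has OVV $y\mathbf 1$, and the inner node has OVV $y\mathbf 1+\mathbf w/\gamma$. All auxiliary OVVs are multiples of $\mathbf 1$, so each active class contributes one type. □

**Lower Bound** Let $\mathbf p_0,\dots,\mathbf p_k$ attain $\Lambda=\Lambda(m,k)$. For $j\ge1$, let $\mathbf n_j$ be the unit vector pointing to $\mathbf p_j$ from its nearest point in the hull of its predecessors. Its coordinates sum to zero, and
$$\mathbf n_j\cdot(\mathbf p_j-\mathbf p_i)\ge\Lambda\qquad(i<j).\tag{4}$$

Choose $T$ with $\Lambda(1-\gamma^T)>K$. For a small $\zeta>0$, put $h_j=\zeta^{2(k-j)+1}$. The domain has $n$ active classes and actions $(c,j)$, one for each active class $c$ and $0\le j\le k$. In class $c$, action $(c,j)$ has distribution $\mathbf p_j$ and reward $1/2-\zeta h_j$. In every other active class it has distribution $\mathbf p_0$ and reward $0$.

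For each $(c,j)$, form the complete tree task of depth $T$ in class $c$, with $\mathbf w=h_j\mathbf n_j$ if $j\ge1$ and $\mathbf w=0$ if $j=0$. As $\zeta\to0$, all labels tend to $H/2$, so these tasks are valid for small $\zeta$. Take the auxiliary task of Lemma 2.

A set $B$ of at most $kn$ actions omits some $(c,j)$. Let the corresponding tree be the primary task. If $j=0$, then $\Delta=0$ while every available action has positive gap at the root, and we are done. If $j\ge1$, the score of $(c,j)$ exceeds

- that of $(c,i)$ with $i<j$ by at least $h_j(\Lambda-\zeta)$, by (4);
- that of $(c,i)$ with $i>j$ by at least $h_j(1/\zeta-\zeta-\sqrt2)$;
- that of any other action by at least $1/2-h_j(\zeta+\sqrt2)$.

For small $\zeta$, every action in $B$ therefore has gap at least $h_j(\Lambda-\zeta)$ at every inner node. By (2) and $\gamma\Delta\le h_j$,
$$\operatorname{loss}(B)\ge h_j(\Lambda-\zeta)(1-\gamma^T)H>Kh_jH\ge K\gamma H\Delta$$
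once $\zeta$ is small enough. □

## Proof of Theorem 2

The diameter of $P$ is $\sqrt2$, so $\Lambda=\Lambda(m,k)\le\sqrt2$, with equality at $k=1$. For $m=2$, each point lengthens an interval by its distance from that interval, so $\Lambda(2,k)=\sqrt2/k$.

For $0<\ell\le m$, write $x=em/\ell\ge e$ and $J=\ell/\ln x$. In the first range we must show $\Lambda\asymp\min\{1,J^{-1/2}\}$.

**Upper Bound by Sampling** The empirical distribution of $j$ samples from $\mathbf p\in P$ has mean squared distance at most $1/j$ from $\mathbf p$. Hence $\binom{m+j-1}{j}$ balls of radius $j^{-1/2}$ cover $P$. If this number is at most $k$, two of any $k+1$ points share a ball, and $\Lambda\le2/\sqrt j$.

Let $0<\ell\le\min\{m,\ln k\}$. If $J\ge8$, take $j=\lfloor J/8\rfloor\ge J/16$. Then
$$\ln\binom{m+j-1}{j}\le j\ln\frac{2em}{j}\le\frac J8\ln(16x\ln x)\le J\ln x=\ell.$$
Consequently,
$$\Lambda\le8/\sqrt J.\tag{5}$$
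For $J<8$ this follows from $\Lambda\le\sqrt2$.

**Upper Bound by Volume** Work in the affine hull of $P$. Let $\omega_d$ be the volume of the $d$-dimensional unit ball, so that $\omega_d\le2\omega_{d-1}$. Fix $\rho\ge\Lambda$ and an extremal sequence $\mathbf p_0,\dots,\mathbf p_k$.

By (4), the ball of radius $\rho$ about $\mathbf p_j$ has a cap of height $\Lambda$ outside the $\rho$-neighborhood of the preceding hull. These $k$ caps are disjoint. Each contains a cone of height $\Lambda$ and base radius $\sqrt{\rho\Lambda}$. If $P_\rho$ is the $\rho$-neighborhood of $P$, it follows that
$$k\,\omega_{d-1}\,\rho^{(d-1)/2}\Lambda^{m/2}/d\le\operatorname{vol}(P_\rho).\tag{6}$$

First take $\rho=\sqrt2$. Since $P$ lies in a unit ball, (6) gives
$$k\Lambda^{m/2}\le\frac{2d\rho}{1+\rho}\Big(\frac{(1+\rho)^2}{\rho}\Big)^{m/2}\le1.18\,d\cdot4.13^{m/2}\le8^{m/2},$$
where we used $1.18(m-1)\le1.39^m$. Thus $\Lambda\le8k^{-2/m}$.

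If $\ln k\ge m$, then (5) with $\ell=m$ allows $\rho=8/\sqrt m$. The sampling cover with $j=m$ shows that $4^m$ balls of radius $2\rho$ cover $P_\rho$. Now (6) gives $k\Lambda^{m/2}\le16^m\rho^{m/2}$, so $\Lambda=O(m^{-1/2}k^{-2/m})$.

**Lower Bound by Nested Paraboloids** Let $\beta=k^{-1/m}/15$. Take a maximal subset $F$ of $[0,1/(2m)]^{m-2}$ with pairwise distances at least $\beta/\sqrt m$. Balls of that radius about $F$ cover the cube. The estimate $\omega_D\le(2\pi e/D)^{D/2}$ with $D=m-2\ge m/3$ then yields $|F|\ge(15\beta)^{-(m-2)}$. For $m=2$ this holds with $F$ a single point.

For $y\in F$ and integers $0\le i\le\beta^{-2}$, define a point of $P$ by
$$\mathbf p(y,i)=\Big(y,\ \frac{1/4-m\|y\|^2+i\beta^2/4}{\sqrt m},\ \text{remaining mass}\Big).$$
This is valid because $m\|y\|^2\le1/4$ and the first two blocks each have mass at most $1/2$. There are more than $(15\beta)^{-m}=k$ such points. List them by nondecreasing $i$.

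The vector $\mathbf w=(2\sqrt m\,y,1,0)$ has norm at most $\sqrt2$. For any point $\mathbf p(y',i')$ preceding $\mathbf p(y,i)$,
$$\mathbf w\cdot(\mathbf p(y,i)-\mathbf p(y',i'))=\sqrt m\,\|y-y'\|^2+\frac{(i-i')\beta^2}{4\sqrt m}\ge\frac{\beta^2}{4\sqrt m}.$$
Therefore, for all $k$,
$$\Lambda\ge\frac{k^{-2/m}}{900\sqrt{2m}}.\tag{7}$$
This completes the second range.

**Lower Bound by Subsets** Let $k\ge2$ and $\ell=\ln k\le m$. If $x\le(40e)^2$, then $J\asymp m$ and $k^{-2/m}\ge e^{-2}$, so (7) suffices. Otherwise put $j=\lceil8J\rceil\le10\ell$, which ensures $m/(4j)\ge x/(40e)\ge\sqrt x$.

A random $j$-subset of $\mathcal O$ shares more than $j/2$ elements with a fixed one with probability at most $2^j(j/m)^{j/2}$. A maximal family of $j$-subsets with pairwise intersections of size at most $j/2$ therefore has at least
$$(m/(4j))^{j/2}\ge x^{2J}=k^2>k$$
members. If $\mathbf p,\mathbf p'$ are uniform on distinct members, the unit vector $\sqrt j\,\mathbf p$ has inner product at least $1/(2\sqrt j)$ with $\mathbf p-\mathbf p'$. Hence $\Lambda\ge1/(2\sqrt j)\ge\min\{1,J^{-1/2}\}/6$. □

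## Proof of Theorem 3

In this section $d\ge2$, and implied constants depend only on $d$. We first bound the number of rounds of adaptive perturbation.

**Lemma 3** *Let $X_j\in\mathbb R^d$ and $Y_j\in[0,1]^d$, for $1\le j\le N$, satisfy $(X_i-X_j)\cdot(Y_i-Y_j)>\tau>0$ whenever $i\ne j$. If the $l$th coordinates of the $X_j$ lie in an interval of length $\alpha_l>0$, then $N\le\prod_l(1+\sqrt{d\alpha_l/\tau})$.*

**Proof:** Put $Z_{jl}=X_{jl}/\sqrt{\alpha_l}+\sqrt{\alpha_l}\,Y_{jl}$. The $Z_j$ lie in a box with sides $2\sqrt{\alpha_l}$. The inequality $(a+b)^2\ge4ab$ gives $\|Z_i-Z_j\|^2>4\tau$. A cube of side $2\sqrt{\tau/d}$ thus contains at most one of them. □

Call a sequence of $N$ triples $(x_j,y_j,r_j)\in\mathbb R^d\times[0,1]^d\times[0,1]$ *$\tau$-separated* if
$$G_{ij}=r_j-r_i+(y_j-y_i)\cdot x_j$$
is nonnegative for all $i,j$ and exceeds $\tau$ for $i<j$. Subsequences inherit this property. Lemma 3 applies to the pairs $(x_j,y_j)$ because $G_{ij}+G_{ji}=(x_i-x_j)\cdot(y_i-y_j)$. When the $x_j$ are large, a better bound comes from exchanging one coordinate for the reward.

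**Lemma 4** *Take a $\tau$-separated sequence with $\tau\le1$. Suppose that for some $l$ and $\rho>0$, the numbers $x_{jl}$ have a common sign and $\rho\le|x_{jl}|\le3\rho$. Suppose also that for each $h\ne l$, the numbers $\rho x_{jh}/|x_{jl}|$ lie in an interval of length $\alpha_h\ge1$. Then $N=O(\tau^{-d/2}\prod_{h\ne l}\sqrt{\alpha_h})$.*

**Proof:** Let $\mu_j=\rho/|x_{jl}|\in[1/3,1]$, $X_j=\mu_j(x_j,1)$ and $Y_j=(y_j,r_j)$. For $i\neq j$,
$$(X_i-X_j)\cdot(Y_i-Y_j)=\mu_jG_{ij}+\mu_iG_{ji}>\tau/3.$$
Coordinate $l$ of $X_j$ is constant, so it can be deleted from both vectors. The last coordinate of $X_j$ lies in $[0,1]$. Apply Lemma 3. □

**Lemma 5** *If a $\tau$-separated sequence with $\tau\le1$ has $|x_{jl}|\le L_l$ for all $j,l$, where $L_l\ge1$, then $N=O(\tau^{-d/2}\prod_lL_l^\beta)$ with $\beta=(d-1)/(2d)$.*

**Proof:** By Lemma 3, $O(\tau^{-d/2})$ terms have $\|x_j\|_\infty<1$. Group the others by a coordinate $l$ of largest magnitude, its sign, and the $\rho\in\{1,2,4,\dots\}$ with $\rho\le|x_{jl}|<2\rho$. Within a group,
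$$\rho|x_{jh}|/|x_{jl}|\le\min\{L_h,\rho\}\le L_h^{1-1/d}\rho^{1/d}.$$
Lemma 4 bounds the group's size by $O(\tau^{-d/2}\rho^\beta\prod_{h\ne l}L_h^\beta)$. Sum the geometric series over $\rho\le L_l$, and then sum over $l$ and the sign. □

**Lemma 6** *Let $0<\tau\le\min\{1,\delta\}$, and fix a type of class $c$. Let each of $\mathbf v_1,\dots,\mathbf v_N\in[0,H]^m$ be within $\delta$ of an OVV of that type, and let $a_j$ be optimal at $\mathbf v_j$. If $a_i$ is not $\tau$-adequate at $(c,\mathbf v_j)$ whenever $i<j$, then $N\le K_d(\Phi(\delta)/\tau)^{d/2}$ for a constant $K_d\ge1$.*

**Proof:** For $l\le d$, put $x_{jl}=\gamma(v_{jl}-v_{jm})$ and $y_{jl}=\mathbf t(c,a_j)_l$. Let $r_j=r(c,a_j)$. Then $G_{ij}=g_c(a_i,\mathbf v_j)$, so the sequence is $\tau$-separated. All OVVs of the type map to one point $x_0$, and $\|x_j-x_0\|_\infty\le D:=2\delta$.

*Case 1: $\delta\le1$.* Lemma 3 gives $N=O((\delta/\tau)^{d/2})$.

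*Case 2: $1<\delta\le\sqrt H$.* If $\|x_0\|_\infty\le2D$, apply Lemma 5 with all $L_l=3D$. Otherwise choose $l$ with $|x_{0l}|=\|x_0\|_\infty=:2\rho$, so that $\rho>D$. The $x_{jl}$ then share a sign and have magnitudes in $[\rho,3\rho]$. Moreover,
$$\Big|\frac{x_{jh}}{|x_{jl}|}-\frac{x_{0h}}{2\rho}\Big|\le\frac{D}{|x_{jl}|}+\frac{|x_{0h}|\,D}{2\rho\,|x_{jl}|}\le\frac{2D}{\rho},$$
so Lemma 4 applies with $\alpha_h=4D$. Either way, $N=O(\tau^{-d/2}\delta^{(d-1)/2})$.

*Case 3: $\delta>\sqrt H$.* First group the terms by an outcome to which $a_j$ gives probability at least $1/m$. There are $m$ groups, so it suffices to bound one. Rename its outcome $m$ before forming $x_j$ and $y_j$.

Subdivide the group by the following data. For each $l\le d$, let $p_l\in\{1,1/2,1/4,\dots\}$ be least with $p_l\ge\max\{y_{jl},1/H\}$. With $S_j=\max_lp_lx_{jl}^2\le H^2$, let $\nu\ge0$ be the integer such that
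$$4^\nu\le\max\{1,S_j/H\}<4^{\nu+1}.$$
Note that $4^\nu\le H$. We claim that terms $i,j$ with the same $(p,\nu)$ satisfy
$$1+\sigma_c^2(a_i,\mathbf v_j)/H\ge4^\nu/(2m).\tag{8}$$
This is trivial for $\nu=0$. For $\nu\ge1$, the coordinate $l$ attaining $S_j$ has $p_l\ge4/H$, since $|x_{jl}|\le H$. Hence $y_{il}>p_l/2$. Write the variance as a sum over pairs of outcomes and keep only the pair $(l,m)$. This gives $\sigma_c^2(a_i,\mathbf v_j)\ge y_{il}x_{jl}^2/m\ge S_j/(2m)$, proving (8).

Now rescale the terms with data $(p,\nu)$:
$$x'_{jl}=4^{-\nu}p_lx_{jl},\qquad y'_{jl}=y_{jl}/p_l,\qquad r'_j=4^{-\nu}r_j.$$
Each $G_{ij}$ is multiplied by $4^{-\nu}$, so by (8) the new sequence is $\tau/(2m)$-separated. Also,
$$|x'_{jl}|\le2^{1-\nu}\sqrt{p_lH}\le L_l:=2\sqrt H\,2^{-\nu/2}p_l^{1/4},$$
and $L_l\ge1$ because $4^\nu\le H$ and $p_l\ge1/H$. By Lemma 5, the number of these terms is
$$O\Big(\tau^{-d/2}H^{(d-1)/4}\,2^{-\nu(d-1)/4}\prod_lp_l^{\beta/4}\Big).$$
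The sums over $\nu$ and over each $p_l$ are convergent geometric series. Hence $N=O(\tau^{-d/2}H^{(d-1)/4})$. □

**Upper Bound** Set $\tau=\Phi(\delta)(2K_d/k)^{2/d}$. If $\tau>\min\{1,\delta\}$, regular transfer has loss at most $H\min\{1,\sqrt2\delta\}\le2\tau H$.

Otherwise $\tau\le\Phi(\delta)$, so $k\ge2$. Run adaptive perturbation, and charge each round to the type of an auxiliary OVV within $\delta$ of the chosen vector. By Lemma 6, each type is charged at most $k/2$ times. Thus $|B|\le n+kn/2\le kn$. On termination, every state of every primary task with $\Delta\le\delta$ has a $\tau$-adequate action in $B$. Lemma 1 with $\lambda=\tau/H$ gives loss at most $2\tau H$. Since loss never exceeds $H$, part (a) follows with $C_d=2(2K_d)^{2/d}$.

For Corollary 1, use the same $\tau$. If $\tau>\min\{1,\delta\}$, no task loses more than $2\tau H$. Otherwise, by Lemma 1, each task that does has a state with no $\tau$-adequate action in the current pool. That state's optimal action is available to all later tasks. Lemma 6 permits at most $k/2$ such tasks per type.

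**Lower Bound** Put
$$\alpha=\frac1{64d^2},\quad L=\alpha\min\{\delta,\sqrt H\},\quad R=\alpha\min\{\delta,1\},\quad\tau=\frac\alpha4\Phi(\delta)(2k)^{-2/d}.$$
Then $R\le L$ and $L^{1-1/d}R^{1/d}=\alpha\Phi(\delta)$. Consider the grid of pairs $(\theta,z)\in[0,1]^{d-1}\times[0,1]$ that contains the origin and has spacing $2\sqrt{\tau/L}$ in $\theta$ and $2\sqrt{\tau/R}$ in $z$. It has more than $L^{(d-1)/2}R^{1/2}(4\tau)^{-d/2}=2k$ points.

Each of $n$ active classes owns one action per grid point. In its own class, that action has reward $1/2+Rz$ and distribution
$$\Big(\frac{\theta}{2d},\ \frac{d-\|\theta\|^2/2-(R/L)(z+z^2/2)}{2d},\ \text{remaining mass}\Big),$$
which is valid for $d\ge2$. In every other active class it behaves like the grid point $(0,0)$.

For a grid point $(\theta,z)$, let $\mathbf w=\frac{2dL}{1+z}(\theta,1,0)$. Completing the square shows that $(\theta,z)$ has the highest score, and that any other grid point $(\theta',z')$ falls short by
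$$\frac{L\|\theta-\theta'\|^2+R(z-z')^2}{2(1+z)}\ge\tau.\tag{9}$$

Build a tree task for every active class and grid point. Write $Z$ for a node's label minus $H/2$. Make the node inner exactly when $|Z|\le H/8$ and its depth is below $T=\lfloor H/2\rfloor$. Since $H\ge2$, we have $T\ge H/4$ and $\gamma^T\ge1/2$. By (3), taking action $a$ with gap $g$ and observing outcome $o$ leads to a node with
$$\gamma Z'=Z-(r(c,a)-1/2)-g+\xi,\qquad\xi=w_o-\mathbf t(c,a)\cdot\mathbf w.\tag{10}$$
Using the optimal action in (10) shows that every child has $|Z'|\le2(H/8+R+2dL)\le H/2$, so all labels lie in $[0,H]$. Lemma 2 supplies an auxiliary task from which each tree has dissimilarity at most $4d^{3/2}L\le\delta$.

Let $|B|\le kn$. Some class owns at most $k$ actions of $B$, so at most $k+1\le2k$ grid points are available in it. Take the tree of an unavailable point, and run any policy restricted to $B$ from the root. Let $S\le T$ be the time at which it reaches a leaf, and put
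$$\Gamma=\sum_{i<S}\gamma^ig_i,\qquad M=\sum_{i<S}\gamma^i\xi_i.$$
The $\xi_i$ are martingale differences with conditional variance at most $d^2L^2$, because the entries of $\mathbf w$ lie in $[0,2dL]$. Hence $\mathbb EM^2\le Td^2L^2\le(H/64)^2/2$, and $|M|\le H/64$ with probability at least $1/2$.

Consider this event. If $S=T$, then (9) gives $\Gamma\ge\tau T/2\ge\tau H/8$. If $S<T$, then $\gamma^S|Z_S|>H/16$, and telescoping (10) gives
$$\Gamma\ge H/16-RT-|M|\ge H/32.$$
Since $\Gamma$ is always nonnegative, (2) yields $\operatorname{loss}(B)\ge H\min\{1,\tau\}/64$, which proves (b). □
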